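# The Largest Net Benefit Compatible with a Given AUROC and Calibration Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk models are commonly judged by their discrimination, their calibration, and the net benefit of the decisions they support. Chi and Birbil (2026) bounded the area under the net benefit curve in terms of a discretized ROC functional on a fixed threshold grid. We determine the largest net benefit compatible with a given conventional AUROC and a given expected calibration error, for every prevalence and every discrete or continuous weighting of the thresholds. The extremal models make all their ranking errors near two risk values. The bound is therefore an explicit minimization over eight parameters, whatever the number of thresholds, and one risk value is not always enough. We solve the minimization in closed form in several cases, including rare outcomes. When calibration is unrestricted, we find the whole attainable region for both the conventional and the discretized AUROC. This sharpens both inequalities of Chi and Birbil and identifies a case missing from their upper bound.

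## 1 Introduction

A risk model is usually reported with three numbers. The area under the ROC curve (AUROC) describes how well it orders individuals. The expected calibration error (ECE) describes how far its predictions are from the observed event rates. The net benefit describes the value of acting on it. A practitioner who trains a model for net benefit needs to know what this implies about the other two numbers.

Theorem 1 of Chi and Birbil (2026) addresses this question. It bounds the discretized area under the net benefit curve (d-AUNBC) in terms of a discretized AUROC (d-AUROC), and it leaves three gaps. The d-AUROC gives full credit to every pair that falls in one grid cell, so a constant model scores one, and a lower bound on it does not transfer to the conventional AUROC. Calibration does not enter the theorem. Finally, its bounds are not attained at every prevalence and every value of the d-AUROC. We address all three points; Table 1 gives an overview.

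**Table 1.** Comparison with Theorem 1 of Chi and Birbil (2026).

| | Chi and Birbil | This paper |
|---|---|---|
| Discrimination | d-AUROC | Conventional AUROC and d-AUROC |
| Threshold weights | Interval lengths of a grid | Any probability measure for the conventional AUROC |
| Calibration | Not used | Any ECE budget |
| Upper bound on utility | Not always attained | Best possible |
| Lower bound on utility | Constant | Linear in the AUROC; best possible when ECE is unrestricted |

**Decision Curve Analysis.** Net benefit is due to Vickers and Elkin (2006), and its weighted area to Talluri and Shete (2016). Van Calster and Vickers (2015) studied the effect of miscalibration by simulation. Van Calster et al. (2016) proved that a calibrated model is no worse than treating everyone or no one, and Hoessly (2026) expressed these comparisons through event rates on either side of the threshold. These results do not give bounds in terms of the AUROC.

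**AUROC and Proper Losses.** A weighted net benefit is a proper scoring rule (Schervish, 1989). Kotłowski et al. (2011) and Agarwal (2014) bounded ranking regret by the regret in a surrogate loss, both measured against the Bayes predictor. Khajavi and Kuh (2016) and Kang and Hajek (2021) bounded the AUROC of a likelihood ratio by divergences. Xu and Tan (2026) bounded the AUROC from binned data under a budget on within-bin Brier information.

For a perfectly calibrated model, the AUROC is determined by the mean and the Gini mean difference of the predictions. Extremal problems under these two constraints were studied by Baíllo et al. (2022), who described the extreme Lorenz and ROC curves. Zeng (2026) obtained a sharp bound for a class of symmetric concave functions. The case ECE = 0 of our problem belongs to this line of work, and we regard it only as an endpoint. Our subject is models with positive calibration error, whose ROC curves need not be concave.

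The contributions are the following. First, we find the exact range of the weighted net benefit at each value of the AUROC (Theorem 1) and of the d-AUROC (Theorem 2). Second, and mainly, we find the exact upper bound on net benefit in terms of AUROC and ECE together (Theorem 3). Third, we give a closed-form bound that is exact in three regimes (Theorem 4) and invert it into a guarantee on the AUROC (Corollary 1). Fourth, we compute the exact bound to first order near AUROC = 1 on any grid, and deduce that Theorem 3 needs two risk values (Proposition 1).

## 2 Method

Let $Y\in\{0,1\}$ be the outcome and $S=c(\boldsymbol x)\in[0,1]$ the risk predicted by a model $c$. Write $a=\mathbb P(Y=1)\in(0,1)$ and $b=1-a$. The joint law of $(S,Y)$ is arbitrary, so all inequalities apply to the empirical distribution of a dataset. Statements of sharpness refer to all joint laws with prevalence $a$.

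With $\rho(p)=p/(1-p)$, the net benefit at threshold $p$ is
$$\mathrm{NB}(p)=\mathbb P(S\ge p,Y=1)-\rho(p)\,\mathbb P(S\ge p,Y=0).$$
Fix a probability measure $\omega$ on $[0,1)$ that is not concentrated at $0$, and put $\mathrm{WNB}=\int \mathrm{NB}\,d\omega$. A perfect model has $\mathrm{WNB}=a$. We work with the *deficit*
$$D=a-\mathrm{WNB}=\mathbb E\big[Yu(S)+(1-Y)v(S)\big],\qquad u(s)=\omega((s,1)),\quad v(s)=\int_{[0,s]}\rho\,d\omega,$$
where $0\cdot\infty=0$. Three weights are of particular interest.

- For a grid $0=p_0<\dots<p_M<p_{M+1}=1$, the *grid weight* $\omega(\{p_i\})=p_{i+1}-p_i$ gives the d-AUNBC. We write $P_k=\sum_{i\le k}(p_{i+1}-p_i)\rho(p_i)$.
- The uniform weight gives the continuous AUNBC.
- The weight $2(1-p)\,dp$ makes $D$ the Brier score.

Let $S_1$ and $S_0$ be independent predictions for a positive and a negative individual. Then
$$1-\mathrm{AUROC}=\mathbb P(S_1<S_0)+\tfrac12\mathbb P(S_1=S_0),\qquad \mathrm{ECE}=\mathbb E\big|\mathbb E[Y\mid S]-S\big|.$$
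One minus the d-AUROC is the probability that $S_1$ lies in a strictly lower cell than $S_0$, the cells being $[p_0,p_1),\dots,[p_M,1]$. Our ECE equals the binned ECE of Chi and Birbil for models with one value per cell, such as their scoring systems.

Finally, put $\alpha=a\,u(0)$, $\beta=b\,v(1)$, and
$$G(x,y)=\int\min\{x,\rho(p)y\}\,d\omega(p),\qquad \Psi(t)=\min_{x,y\in[0,1],\ xy=t}G(ax,by)\quad(0\le t\le1).$$
Here $G(x,y)$ is the least deficit of a group with positive mass $x$ and negative mass $y$ whose members all receive the same prediction.

### 2.1 Illustrative Application to a Rare Outcome

Take the grid $p_i=i/10$, prevalence $a=1/15$, and a model with d-AUNBC equal to $0.05$. Corollary 1 of Chi and Birbil guarantees a d-AUROC of at least $0.888$. Table 2 shows what can be guaranteed for the conventional AUROC. The entries come from Corollary 1 below, and by Theorem 4 they are best possible up to rounding.

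**Table 2.** Guaranteed AUROC at d-AUNBC $=0.05$.

| Information on calibration | None | ECE ≤ 0.005 | ECE = 0 |
|---|---|---|---|
| AUROC is at least | 0.722 | 0.823 | 0.861 |

### 2.2 Utility at a Given Discrimination

We begin with no restriction on calibration.

**Theorem 1.** *Every risk model with $\mathrm{AUROC}=1-r$ satisfies*
$$a-\max\{\alpha,\beta\}-r\min\{\alpha,\beta\}\ \le\ \mathrm{WNB}\ \le\ a-\Psi(r).$$
*For every $r\in[0,1]$, each value strictly between the bounds is attained. If $\omega$ has finite support, both bounds are attained as well.*

*Proof.* Given in Appendix A. ∎

To make $\Psi$ explicit, let $\varphi(t;A,B)$ be the minimum of $Ax+By$ over $x,y\in[0,1]$ with $xy=t$. Elementary calculus gives
$$\varphi(t;A,B)=\begin{cases}2\sqrt{ABt},& t\max\{A,B\}\le\min\{A,B\},\\ \min\{A,B\}+t\max\{A,B\},&\text{otherwise.}\end{cases}$$

**Remark 1.** For the grid weight, $\Psi(t)=\min_{0\le k\le M}\varphi\big(t;a(1-p_{k+1}),bP_k\big)$. For the uniform weight and $a\le\frac12$, $\Psi(t)=b\ln(1+at/b)$. Both formulas are verified in Appendix A.

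The same method gives the exact result in the original setting of Chi and Birbil.

**Theorem 2.** *Every risk model whose d-AUROC equals $1-t$ satisfies*
$$ap_1-bP_M+(1-t)\min\{a(1-p_1),bP_M\}\ \le\ \text{d-AUNBC}\ \le\ a-\min_{1\le k\le M}\varphi\big(t;a(1-p_k),bP_k\big).$$
*For every $t\in[0,1]$, each value in this closed interval is attained.*

*Proof.* Given in Appendix A. ∎

**Remark 2.** The lower bound of Chi and Birbil is $ap_1-bP_M$, which is therefore attained only at d-AUROC $=0$. The $k$-th term of their upper bound agrees with ours unless $bP_kt>a(1-p_k)$. In that case theirs is larger by $\big(\sqrt{bP_kt}-\sqrt{a(1-p_k)}\big)^2$, because their extremal model would need a negative number of true positives. For $M=1$, $p_1=\frac12$, $a=0.1$ and $t=\frac12$, their bound is about $-0.112$ and the true maximum is $-0.175$.

### 2.3 Utility at a Given Discrimination and Calibration

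We now add a budget on the ECE. The extremal models are built from clusters of three nearly equal predictions close to a risk value $q$. The lowest prediction is given only to positives, the middle one to a group with event rate $q$, and the highest only to negatives. The following definition describes the limit in which the three predictions coincide.

**Definition 1.** A *level* is a point of the closure of $\{(q,u(q),v(q)):q\in[0,1]\}$ in $[0,1]^2\times[0,\infty]$. Taking the closure adds the left limit at each positive atom of $\omega$. The levels form a compact set, totally ordered so that $q$ and $v$ increase and $u$ decreases.

A *block* consists of a level $(q_i,u_i,v_i)$, a positive mass $a_i$, a negative mass $b_i$, and a calibrated mass $m_i\ge0$, subject to
$$q_im_i\le a_i,\qquad (1-q_i)m_i\le b_i.$$
A *configuration* is a finite list of blocks with nondecreasing levels, $\sum a_i\le a$ and $\sum b_i\le b$. Its ranking error, calibration error and deficit are
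$$\begin{aligned}
\mathcal A&=\sum_{i\le j}a_ib_j-\frac12\sum_i q_i(1-q_i)m_i^2,\\
\mathcal E&=\sum_i\big[(1-q_i)a_i+q_ib_i-2q_i(1-q_i)m_i\big],\\
\mathcal D&=\sum_i(u_ia_i+v_ib_i).
\end{aligned}$$

**Definition 2.** For $r\in[0,1]$ and $e\ge0$, let $V(r,e)$ be the minimum of $\mathcal D$ over configurations with **at most two blocks** such that $\mathcal A\ge abr$ and $\mathcal E\le e$. Put $V(r,e)=\infty$ if there is no such configuration.

The minimum exists because the feasible set is compact and $\mathcal D$ is lower semicontinuous.

**Theorem 3.** *Fix any prevalence $a$ and weight $\omega$. Every risk model with $\mathrm{AUROC}\le1-r$ and $\mathrm{ECE}\le e$ satisfies*
$$\mathrm{WNB}\le a-V(r,e).$$
*Conversely, if $V(r,e)<\infty$, there is a sequence of models, each taking at most eight values, with $\mathrm{AUROC}=1-r$, $\limsup\mathrm{ECE}\le e$ and $\mathrm{WNB}\to a-V(r,e)$.*

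*Proof.* Given in Appendix A. ∎

For the grid weight, the levels are the triples $(q,1-p_{k+1},P_k)$ with $q\in[p_k,p_{k+1}]$. Hence $V(r,e)$ is the least of $(M+1)(M+2)/2$ polynomial programs, each in eight variables. The reduction is similar in spirit to that of Harremoës and Vajda (2011) for pairs of $f$-divergences. Here, however, $\mathcal A$ is an indefinite quadratic function of the masses, and the proof rests on the sign of this quadratic form along perturbations that do not raise the deficit.

### 2.4 Closed Forms

Let $\mu=\min\{a,b\}$ and $\nu=\max\{a,b\}$, and define
$$\Gamma(r,e)=r+\frac{\nu-e}{\nu+e}\Big(r-\frac e\mu\Big)_+ .$$
This function is continuous, strictly increasing in $r\in[0,1]$ and nonincreasing in $e$. It equals $2r$ at $e=0$ and $r$ for $e\ge\mu r$.

**Theorem 4.** *If $V(r,e)<\infty$, then $\Gamma(r,e)\le1$ and*
$$V(r,e)\ge\Psi(\Gamma(r,e)).$$
*Conversely, if $\Gamma(r,e)\le 1$, then $V(r,e)=\Psi(\Gamma(r,e))$ in each of the following cases:*

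1. *$e\ge\sqrt{abr}$, where the value is $\Psi(r)$;*
2. *$e=0$, where the value is $\Psi(2r)$;*
3. *$a\le\frac12$ and $\omega((0,a))=0$, where the value is $\alpha\,\Gamma(r,e)$ for every $e$.*

*Proof.* Given in Appendix A. ∎

For the grid weight, the third case is $a\le\min\{p_1,\frac12\}$, which covers Section 2.1. Inverting the bound gives a guarantee on discrimination.

**Corollary 1.** *For a model with finite $\mathrm{WNB}$, let $t$ be the largest number in $[0,1]$ with $\Psi(t)\le a-\mathrm{WNB}$, and let $\varepsilon=\min\{\mathrm{ECE},\mu t\}$. Then*
$$\mathrm{AUROC}\ge1-\frac t2-\frac{\varepsilon(\nu+\mu t-\varepsilon)}{2ab}.$$

*Proof.* Given in Appendix A. ∎

For the remaining prevalences, the bound is still explicit to first order near perfect discrimination. Let $(\lambda_j,d_j)$, $j=1,\dots,4$, be the points $(0,2\alpha)$, $(a,\alpha)$, $(0,2\beta)$, $(b,\beta)$, and put
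$$g(\lambda)=\min\Big\{\sum_j w_jd_j:\ w_j\ge0,\ \sum_jw_j=1,\ \sum_jw_j\lambda_j\le\lambda\Big\}.$$

**Proposition 1.** *If $\omega$ has finite support and $\lambda\ge0$, then $V(r,\lambda r)=g(\lambda)\,r+O(r^2)$ as $r\to0$. Moreover, Theorem 3 becomes false if "two blocks" is replaced by "one block" in Definition 2.*

*Proof.* Given in Appendix A. ∎

## 3 Conclusion

We determined the largest weighted net benefit that a risk model can have at a given AUROC and ECE. High utility does force good discrimination in the conventional sense, and the strength of the guarantee depends on calibration. The worst-case ranking error is halved as the ECE decreases to zero, and Theorem 3 describes the whole transition.

Three limitations remain. First, outside the cases of Theorem 4, the exact bound is a small optimization problem and not a closed formula. Second, we determined the smallest possible net benefit only when the ECE is unrestricted. Third, sharpness is over all distributions with the given prevalence, so a fixed sample size or a restricted model class may admit better bounds.

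## Appendix A. Proofs of Main Results

### Auxiliary Results

The *rate* of a nonzero vector $(x,y)\in[0,\infty)^2$ is $x/(x+y)$. Suppose that a level $(q,u,v)$ precedes a level $(q',u',v')$. The increments $u-u'$ and $v'-v$ are the $\omega$-integrals of $1$ and of $\rho$ over the same subinterval of $[q,q']$. Therefore
$$v'-v\ge\rho(q)(u-u')\ \text{ if } q<1,\qquad v'-v\le\rho(q')(u-u')\ \text{ if } q'<1.\tag{1}$$
This gives the following form of properness.

**(P)** For a vector $(x,y)$ of rate $\eta$, the cost $ux+vy$ is nonincreasing along the levels with $q\le\eta$ and nondecreasing along those with $q\ge\eta$. It equals $G(x,y)$ when $q=\eta$.

The function $G$ is continuous, concave, positively homogeneous and nondecreasing in each argument. For $0<t'<t\le1$ we have
$$(t'/t)\,\Psi(t)\le\Psi(t')\le\sqrt{t'/t}\;\Psi(t).$$
The right inequality follows by scaling a minimizer for $t$. For the left one, enlarge the coordinates of a minimizer for $t'$ within $[0,1]$ until their product is $t$; each grows by a factor of at most $t/t'$. Since $\Psi(0)=0$, the function $\Psi$ is continuous and nondecreasing.

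The next lemma combines two classical devices. One is the pooling of adjacent violators (Ayer et al., 1955), which produces the ROC convex hull (Fawcett and Niculescu-Mizil, 2007). The other is the vertex-sliding argument of Mahler (1939).

**Lemma 1.** *Let $(a_i,b_i)$, $i=1,\dots,n$, be nonzero vectors in $[0,\infty)^2$. Let $u_1\ge\dots\ge u_n$ and $v_1\le\dots\le v_n$ lie in $[0,\infty]$, with $C=\sum_i(u_ia_i+v_ib_i)<\infty$. Let $F\ge0$ be concave and positively homogeneous on $[0,\infty)^2$, with $F(x,y)\le u_ix+v_iy$ for all $i$. Then the indices can be split into consecutive groups, with sums $(A_k,B_k)$, such that*
$$T:=\sum_kA_kB_k+2\sum_{k<l}A_kB_l$$
*equals $xy$ for some $0\le x\le\sum a_i$ and $0\le y\le\sum b_i$ with $F(x,y)\le C$.*

*Proof. Pooling.* Start with singletons, each carrying its own cost pair. Suppose that two adjacent groups have sums $(x,y)$, $(x',y')$ and cost pairs $(u,v)$, $(u',v')$, and that $xy'>x'y$. Then $x,y'>0$, so all four costs are finite. Giving the first group the pair of the second changes the total cost by $(v'-v)y-(u-u')x$. The opposite move changes it by $(u-u')x'-(v'-v)y'$. If both changes were positive, multiplying the two inequalities would give $x'y>xy'$. So the groups can be merged under one of the two pairs without raising the cost.

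Repeating this, we reach sums $Z_k=(A_k,B_k)$ with nondecreasing rates and $\sum F(Z_k)\le C$. These are the groups in the statement.

*Sliding.* We modify the sequence $(Z_k)$ without changing its sum or $T$, and without raising $\sum F(Z_k)$. Note that
$$T=\Big(\sum A_k\Big)\Big(\sum B_k\Big)+\sum_{k<l}\det(Z_k,Z_l).$$
Merge neighbors of equal rate, which changes neither $T$ nor $\sum F(Z_k)$. If at least two vectors have rates in $(0,1)$, take two adjacent ones, $Z$ and $Z'$. Put $W=Z+Z'$ and replace them by $Z+\tau W$ and $Z'-\tau W$. Their sum and determinant do not depend on $\tau$, so neither does $T$.

Let $\eta<\bar\eta<\eta'$ be the rates of $Z,W,Z'$, and let $\ell,\ell'$ be the coordinate sums of $Z,Z'$. The new rates are
$$\bar\eta-\frac{\ell(\bar\eta-\eta)}{\ell+\tau(\ell+\ell')}\qquad\text{and}\qquad\bar\eta+\frac{\ell'(\eta'-\bar\eta)}{\ell'-\tau(\ell+\ell')}.$$
Both increase with $\tau$ while the denominators are positive. At some $\tau_-<0$ the first reaches the rate of the preceding vector, or $0$ if there is none. At some $\tau_+>0$ the second reaches the rate of the following vector, or $1$ if there is none. On $[\tau_-,\tau_+]$ the vectors stay nonnegative and ordered, and $\sum F(Z_k)$ is concave in $\tau$. So one endpoint is no worse than $\tau=0$. After merging equal rates there, fewer vectors have rates in $(0,1)$.

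We end with a sequence $(0,y_0),(x,y),(x_0,0)$, where any term may be zero. For this sequence $T=xy$ and $F(x,y)\le C$. ∎

Call a model *finite* if it takes finitely many values.

**Lemma 2.** *For every model there are finite models whose deficits and AUROCs converge to those of the model, and whose ECEs have limit superior at most its ECE.*

*Proof.* Take increasing finite sets $E_n\subset[0,1]$ containing $0$ and $1$, whose union is dense and contains all atoms of $\omega$. Let $S^{(n)}$ be the largest element of $E_n$ not exceeding $S$. Then $S^{(n)}\uparrow S$, with eventual equality if $S$ is $1$ or an atom of $\omega$. Hence $u(S^{(n)})\downarrow u(S)$ and $v(S^{(n)})\uparrow v(S)$, and the deficits converge. Ties are preserved and strict inequalities are eventually preserved, so the AUROCs converge. By conditional Jensen, $\mathrm{ECE}(S^{(n)})\le\mathrm{ECE}(S)+\mathbb E|S-S^{(n)}|$. ∎

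For a finite model with values $s_1<\dots<s_n$, each of positive probability, write $a_i=\mathbb P(S=s_i,Y=1)$ and $b_i=\mathbb P(S=s_i,Y=0)$. With $r=1-\mathrm{AUROC}$,
$$abr=\sum_{i<j}a_ib_j+\frac12\sum_ia_ib_i,\qquad \mathrm{ECE}=\sum_i|(1-s_i)a_i-s_ib_i|.\tag{2}$$

**Lemma 3.** *Suppose that a group of consecutive values has total masses $(A,B)$ and contributes $\varepsilon$ to the ECE. Put $\ell=A+B$. Then the pairs within the group contribute $(AB+\delta)/2$ to $abr$, where $\delta\le AB$ and $\delta\le\varepsilon'(\ell-\varepsilon')$ for some $\varepsilon'\in[0,\varepsilon]$.*

*Proof.* By (2), $\delta=\sum a_ib_j\operatorname{sign}(j-i)$, summed over the group, so $\delta\le AB$. Divide $[0,\ell]$ into consecutive intervals of lengths $a_i+b_i$. On the $i$-th interval put $\eta=a_i/(a_i+b_i)$ and $Q=s_i$. By antisymmetry of the sign,
$$\delta=\iint\eta(t)(1-\eta(t'))\operatorname{sign}(t'-t)\,dt\,dt'=\int_0^{\ell}(\ell-2t)\eta(t)\,dt\le\int_0^{\ell/2}(\ell-2t)h(t)\,dt,$$
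where $h(t)=(\eta(t)-\eta(\ell-t))_+\in[0,1]$. Since $Q$ is nondecreasing, $h(t)\le|\eta-Q|(t)+|\eta-Q|(\ell-t)$ for $t\le\ell/2$. Thus $\varepsilon':=\int_0^{\ell/2}h\le\varepsilon$. As $\ell-2t$ is decreasing and $0\le h\le1$, we get $\delta\le\int_0^{\varepsilon'}(\ell-2t)\,dt=\varepsilon'(\ell-\varepsilon')$. ∎

### Proof of Theorem 1

*Upper bound.* By Lemma 2 and the continuity of $\Psi$, we may assume that the model is finite and $D<\infty$. Apply Lemma 1 with costs $u(s_i),v(s_i)$ and $F=G$, which (P) allows. Put $R=T/(ab)$. By (2), $abr\le\sum_{k\le l}A_kB_l\le T$. Therefore
$$r\le R\le1,\qquad D\ge\Psi(R)\ge\Psi(r).\tag{3}$$

*Lower bound.* We may assume $\beta<\infty$. Put $x(p)=\mathbb P(S_1<p)$ and $y(p)=\mathbb P(S_0\ge p)$. Then $x(p)y(p)\le r$, so $x(p)+y(p)\le1+r$. Let $\bar x,\bar y\in[0,1]$ be the averages of these functions under $\omega$ conditioned on $(0,1)$. Since $\rho$ increases and $y$ decreases, Chebyshev's integral inequality gives $D\le\alpha\bar x+\beta\bar y$. Together with $\bar x+\bar y\le1+r$, this yields $D\le\max\{\alpha,\beta\}+r\min\{\alpha,\beta\}$.

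*Sharpness.* Take $x,y\in[0,1]$ with $xy=r$, and disjoint closed intervals $I_1<I_2<I_3<I_4$ of positive length in $(0,1)$. Spread the following masses uniformly:

- negative mass $b(1-y)$ on $I_1$;
- positive mass $ax$ on $I_2$;
- negative mass $by$ on $I_3$;
- positive mass $a(1-x)$ on $I_4$.

The AUROC is $1-r$. The deficit is continuous in $x$, $y$ and the endpoints, and these range over a connected set. So its values form an interval.

Let $I_1$ shrink to $0$ and $I_4$ to $1$. If $I_2$ and $I_3$ shrink from the right to the rate of $(ax,by)$, then $D\to G(ax,by)$, which is $\Psi(r)$ for a suitable $(x,y)$. For $r=0$, use $x=y=0$. If instead $I_2$ shrinks to $0$ and $I_3$ to $1$, then $D\to\alpha x+\beta y$. One of the choices $(r,1)$ and $(1,r)$ for $(x,y)$ gives the other bound. When $\omega$ has finite support, $u$ and $v$ are step functions and both limits are reached. ∎

### Proof of Remark 1

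For the grid weight, (P) gives $G(x,y)=\min_k\{(1-p_{k+1})x+P_ky\}$, and the formula follows.

For the uniform weight, integration gives $G(x,y)=y\ln(1+x/y)=\sqrt{xy}\,f(x/y)$, where $f(z)=\ln(1+z)/\sqrt z$. The sign of $f'$ is that of $2z/(1+z)-\ln(1+z)$. This expression vanishes at $0$, has derivative $(1-z)/(1+z)^2$, and tends to $-\infty$. So $f$ first increases and then decreases, and the minimum defining $\Psi(t)$ is at $(t,1)$ or $(1,t)$.

With $z=a/b$, the two values are $b\ln(1+zt)$ and $bt\ln(1+z/t)$. The difference $t\ln(1+z/t)-\ln(1+zt)$ vanishes at $z=0$. Its derivative in $z$ is $t(1-t)(1-z)/[(t+z)(1+zt)]$, which is nonnegative for $z\le1$. ∎

### Proof of Theorem 2

Let $a^{(k)}$ and $b^{(k)}$ be the positive and negative masses in cell $k$. Then
$$D=\sum_{k=1}^M\big[(1-p_k)a^{(k-1)}+P_kb^{(k)}\big],\qquad abt=\sum_{1\le k\le l\le M}a^{(k-1)}b^{(l)}.$$
Apply Lemma 1 to the nonzero vectors among $(a^{(k-1)},b^{(k)})$, with costs $(1-p_k,P_k)$ and $F(x,y)=\min_{1\le k\le M}\{(1-p_k)x+P_ky\}$. We have $abt\le T$. Scaling down the vector supplied by the lemma, we obtain $x,y\in[0,1]$ with $xy=t$ and $F(ax,by)\le D$. This is the upper bound.

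At every grid threshold, $\mathbb P(S_1<p)\,\mathbb P(S_0\ge p)\le t$. So the lower bound follows as in Theorem 1, with $\alpha=a(1-p_1)$ and $\beta=bP_M$.

For sharpness, let $k$ attain the minimum in the statement. Use the four-interval models with $xy=t$ and $I_2<p_k<I_3$. They form a connected family with d-AUROC $1-t$. Placing the intervals in the cells $0,k-1,k,M$ and optimizing $(x,y)$ attains the upper bound. Placing them in the cells $0,0,M,M$, with $(x,y)=(t,1)$ or $(1,t)$, attains the lower bound. ∎

### Proof of Theorem 3

For a block, call $x_i=a_i-q_im_i$ and $y_i=b_i-(1-q_i)m_i$ its *pure masses*. Its contribution to $\mathcal E$ is $(1-q_i)x_i+q_iy_i$.

*Step 1: From configurations to models.* Take a minimizer for $V(r,e)<\infty$. Multiplying all masses by $\theta\in[0,1]$ multiplies $\mathcal A$ by $\theta^2$, and $\mathcal E$ and $\mathcal D$ by $\theta$. So we may assume $\mathcal A=abr$.

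Give each block three increasing predictions in $(0,1)$, with those of the first block below those of the second. The lowest carries positive mass $x_i$. The middle one carries masses $(q_im_i,(1-q_i)m_i)$. The highest carries negative mass $y_i$. Predict $0$ for the remaining negatives and $1$ for the remaining positives. By (2), the AUROC is $1-\mathcal A/(ab)=1-r$.

Let the three predictions tend to $q_i$. They approach from the left if the level is a left limit or $q_i=1$, and from the right otherwise. Then $\mathrm{ECE}\to\mathcal E$ and $D\to\mathcal D$. This proves the converse statement.

*Step 2: An extremal configuration.* It remains to show that a model with finite deficit $D$, $\mathrm{AUROC}\le1-r$ and $\mathrm{ECE}\le e$ yields a configuration with at most two blocks such that
$$\mathcal A\ge abr,\qquad\mathcal E\le e,\qquad\mathcal D\le D.\tag{4}$$
It suffices to treat finite models. The general case then follows from Lemma 2, the compactness of the set of two-block configurations, and the lower semicontinuity of $\mathcal D$.

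Make each value $s_i$ a block at level $(s_i,u(s_i),v(s_i))$, with $m_i$ as large as allowed. Then $x_iy_i=0$ and $q_i(1-q_i)m_i^2\le a_ib_i$, so (2) shows that (4) holds.

Let $n$ be the least number of blocks in a configuration satisfying (4). Such configurations with $n$ blocks form a compact set. Among those that maximize $\mathcal A$, choose one that maximizes $\sum_i(a_i^2+b_i^2)$. If $q_i\in\{0,1\}$, reset $m_i=0$, which changes none of these quantities. We show that $n\le2$.

*Step 3: Consequences of minimality.* All $a_i$ and $b_i$ are positive. Indeed, if $b_i=0$, delete block $i$ and add $a_i$ to the positive mass of the next block, if there is one. This preserves $\mathcal A$ and raises neither $\mathcal E$ nor $\mathcal D$. The case $a_i=0$ is symmetric.

The levels are distinct. Otherwise, merge two adjacent blocks $i,i+1$ at the same level by adding their masses. This preserves $\mathcal E$ and $\mathcal D$, and changes $\mathcal A$ by $a_{i+1}b_i-q_i(1-q_i)m_im_{i+1}\ge0$.

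Let $\eta_i$ be the rate of $(a_i,b_i)$. Whenever the neighbor in question exists,
$$\eta_i\ge q_i\ \Rightarrow\ q_{i+1}>q_i,\qquad\eta_i\le q_i\ \Rightarrow\ q_{i-1}<q_i.\tag{5}$$
If not, (P) lets us move block $i$ to that neighbor's level without raising $\mathcal D$. The value of $q_i$ is unchanged, and the two blocks can then be merged.

*Step 4: Each block has either $x_i,y_i>0$ or $x_i=y_i=0$.* If $q_i\in\{0,1\}$, then $m_i=0$ and the first alternative holds. Suppose that $0<q_i<1$ and $y_i=0<x_i$. Then $m_i>0$ and $\eta_i>q_i$, and the block contributes $\varepsilon=(1-q_i)a_i-q_ib_i=(1-q_i)x_i$ to $\mathcal E$.

Keep $a_i$ and $b_i$ fixed. Move the block to the level $(q,u(q),v(q))$ with $q$ slightly above $q_i$, and define its new calibrated mass $m$ by
$$(1-q)a_i+qb_i-2q(1-q)m=\varepsilon.$$
By continuity, $m>0$. With $\kappa=(1-q)a_i-qb_i\in[0,\varepsilon]$, the new pure masses are $(\varepsilon+\kappa)/(2(1-q))$ and $(\varepsilon-\kappa)/(2q)$, so the block is admissible. The levels stay ordered by (5). The value of $\mathcal E$ is unchanged, and $\mathcal D$ does not increase by (P). Furthermore,
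$$2\sqrt{q(1-q)}\;m=(a_i-\varepsilon)\rho(q)^{-1/2}+(b_i-\varepsilon)\rho(q)^{1/2}.$$
Here $a_i-\varepsilon=q_i(m_i+x_i)$ and $b_i-\varepsilon=(1-q_i)(m_i-x_i)$. So the derivative of the right side at $q_i$ has the sign of
$$\rho(q_i)(b_i-\varepsilon)-(a_i-\varepsilon)=-2q_ix_i<0.$$
Thus $q(1-q)m^2$ strictly decreases and $\mathcal A$ strictly increases, a contradiction. The case $x_i=0<y_i$ is symmetric, with $q$ slightly below $q_i$.

Put $f_i=1$ if $x_i,y_i>0$, and $f_i=0$ if $x_i=y_i=0$.

*Step 5: Small perturbations.* Each vector $z_i=(a_i,b_i)$ can now be perturbed slightly in any direction, provided that $\sum z_i$ is kept fixed.

- If $f_i=1$, keep the level and $m_i$. The block's contributions to $\mathcal E$ and $\mathcal D$ are affine in $z_i$.
- If $f_i=0$, keep both pure masses zero. That is, let $m_i$ be the total mass and move the level to the new rate. The levels stay ordered by (5). The contribution to $\mathcal E$ remains zero. The contribution to $\mathcal D$ is $G(z_i)$, which by (P) is at most $u_ia_i+v_ib_i$ with the original $u_i,v_i$.

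Under these perturbations,
$$2\mathcal A=\sum_{i<j}\det(z_i,z_j)+\sum_if_ia_ib_i+\text{constant}.\tag{6}$$

*Step 6: There are no three blocks.* Suppose $n\ge3$. For $s,t\in\mathbb R^2$ and small $\tau$, add to $z_1,z_2,z_3$ the vectors
$$\tau(s_1,t_1),\qquad\tau(s_2-s_1,\,t_2-t_1),\qquad-\tau(s_2,t_2).$$
The change in $\mathcal E$ is $\tau$ times a linear function of $(s,t)$. The change in $\mathcal D$ is at most $\tau(\xi\cdot s-\zeta\cdot t)$, where
$$\xi=(u_1-u_2,\ u_2-u_3),\qquad\zeta=(v_2-v_1,\ v_3-v_2).$$
These vectors are nonnegative. They are finite because all $b_i>0$ and $\mathcal D<\infty$. Only one level has $q=1$, so $q_2<1$. Then (1) gives $\zeta_1\le\rho(q_2)\xi_1$ and $\zeta_2\ge\rho(q_2)\xi_2$, and hence
$$\xi_2\zeta_1\le\xi_1\zeta_2.\tag{7}$$

By (6), $2\mathcal A$ is a polynomial of degree at most two in $\tau$. The coefficient of $\tau^2$ is
$$s_1t_2-s_2t_1+f_1s_1t_1+f_2(s_2-s_1)(t_2-t_1)+f_3s_2t_2=s^\top Ht,$$
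where
$$H=\begin{pmatrix}f_1+f_2&1-f_2\\-1-f_2&f_2+f_3\end{pmatrix},\qquad\det H=(f_1+f_2)(f_2+f_3)+1-f_2^2\ge1.$$
Put $\gamma=(H^{-1})^\top\zeta$. By (7),
$$(\det H)\;\gamma\cdot\xi=(f_2+f_3)\xi_1\zeta_1+(f_1+f_2)\xi_2\zeta_2+(1+f_2)\xi_1\zeta_2-(1-f_2)\xi_2\zeta_1\ge0.$$

We claim that there is a two-dimensional subspace of pairs $(s,t)$ on which $\xi\cdot s=\zeta\cdot t$ and $s^\top Ht\ge0$. If $\gamma=0$, then $\zeta=0$ and we take $\{s=0\}$. Otherwise, since $\gamma\cdot\xi\ge0$, there is a matrix $N$ with $N^\top\gamma=\xi$ that is a nonnegative multiple of a rotation through at most a right angle. On the subspace $\{Ht=Ns\}$ we have
$$\zeta\cdot t=\gamma\cdot Ns=\xi\cdot s,\qquad s^\top Ht=s^\top Ns\ge0.$$
This proves the claim.

The subspace contains a nonzero pair $(s,t)$ for which the change in $\mathcal E$ also vanishes. Along this direction, for small $\tau$ of either sign, $\mathcal E$ is constant, $\mathcal D$ does not exceed its value at $\tau=0$, and $\mathcal A$ is convex in $\tau$. Maximality forces $\mathcal A$ to be constant. But $\sum_i(a_i^2+b_i^2)$ is strictly convex in $\tau$, so it increases for one sign of $\tau$. This contradicts the choice in Step 2. Hence $n\le2$. ∎

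### Proof of Theorem 4

*The inequality.* By Theorem 3 and the continuity and monotonicity of $\Psi$ and $\Gamma$, it suffices to consider a finite model with $\mathrm{AUROC}=1-r$, $\mathrm{ECE}=e$ and $D<\infty$. In view of (3), we must show $R\ge\Gamma(r,e)$. This is already known if $e\ge\mu r$, so assume $e<\mu r\le\mu R$.

Apply Lemma 3 to each group of Lemma 1. With $\ell_k=A_k+B_k$, we obtain numbers $\varepsilon_k\ge0$ with sum $\varepsilon\le e$ such that
$$2abr\le abR+\sum_k\varepsilon_k(\ell_k-\varepsilon_k).$$
Write $(A_k,B_k)=(ax,by)$. Then $x,y\le1$ and $xy\le R$, so
$$\ell_k\le\nu+\mu(x+y-1)\le\nu+\mu R.$$
For $k\ne l$ we also have $\frac12(\ell_k+\ell_l)+\varepsilon\le\frac12+\mu R\le\nu+\mu R$. If $\varepsilon>0$, these two estimates give
$$\sum_k\varepsilon_k(\ell_k-\varepsilon_k)+\varepsilon^2=\frac1\varepsilon\sum_{k,l}\varepsilon_k\varepsilon_l\Big[\frac{\ell_k+\ell_l}2+\varepsilon\mathbf 1_{k\ne l}\Big]\le\varepsilon(\nu+\mu R).$$
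The function $\varepsilon(\nu+\mu R-\varepsilon)$ is nondecreasing on $[0,\mu R]$. Hence, also when $\varepsilon=0$,
$$2abr\le abR+e(\nu+\mu R-e).\tag{8}$$
Since $ab=\mu\nu$, solving (8) for $R$ gives exactly $R\ge\Gamma(r,e)$.

*Cases 1 and 2.* For $r=0$, use the empty configuration. For $r>0$, let $(x,y)$ attain $\Psi(\Gamma(r,e))$. Take one block with masses $(ax,by)$ at the level of its own rate, so that $\mathcal D=\Psi(\Gamma(r,e))$.

In case 1 we have $e\ge\mu r$, so $xy=r$. With $m=0$ we get $\mathcal A=abr$ and $\mathcal E=2abxy/(ax+by)\le\sqrt{abr}$. In case 2 we have $xy=2r$. With $m=ax+by$ we get $\mathcal A=abr$ and $\mathcal E=0$.

*Case 3.* For $0\le\varepsilon\le\min\{x,y\}$, let $K(x,y,\varepsilon)$ be the block with masses $(x,y)$ and both pure masses equal to $\varepsilon$. It has $m=x+y-2\varepsilon$ and level $(q,u(q),v(q))$, where $q=(x-\varepsilon)/m$, or $q=0$ if $m=0$. Taken alone, it has
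$$\mathcal E=\varepsilon,\qquad2\mathcal A=xy+\varepsilon(x+y-\varepsilon).\tag{9}$$

By assumption, $\rho\ge a/b$ holds $\omega$-almost everywhere on $(0,1)$. So $G(ax,by)\ge\alpha\min\{x,y\}\ge\alpha xy$, with equality at $y=1$. Thus $\Psi(t)=\alpha t$.

Write $\Gamma=\Gamma(r,e)$ and take the block $K(a\Gamma,b,\min\{e,ar\})$. By (9), it has $\mathcal A=abr$ and $\mathcal E\le e$. Since $a\Gamma\le b$, its value of $q$ is at most its rate. By (P), its cost is at most its cost at $q=0$, which is $\alpha\Gamma$. ∎

### Proof of Corollary 1

Let $r=1-\mathrm{AUROC}$ and $e=\mathrm{ECE}$. Theorems 3 and 4 give $\Gamma(r,e)\le t$. Put $r^*=t/2+\varepsilon(\nu+\mu t-\varepsilon)/(2ab)$. If $e\ge\mu t$, then $r^*=t\ge r$. Otherwise $\varepsilon=e$ and $r^*\le t$, and
$$r^*-\frac e\mu=\frac{(\mu t-e)(\nu+e)}{2ab}>0.$$
Substitution gives $\Gamma(r^*,e)=t$. As $\Gamma$ is strictly increasing in its first argument, $r\le r^*$. ∎

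### Proof of Proposition 1

Let $p_-$ and $p_+$ be the smallest and largest positive atoms of $\omega$.

*Upper estimate.* Let $w$ attain $g(\lambda)$, and set
$$x=ar(2w_1+w_2)+12r^2/b,\quad\varepsilon_1=arw_2,\qquad y=br(2w_3+w_4),\quad\varepsilon_2=brw_4.$$
Take the blocks $K(x,b-y,\varepsilon_1)$ and $K(a-x,y,\varepsilon_2)$. For small $r$, their levels lie below $p_-$ and above $p_+$ respectively, and $xy\le6r^2$. Hence $\mathcal E\le\lambda r$ and $\mathcal D=u(0)x+v(1)y=g(\lambda)r+O(r^2)$. By (9),
$$\mathcal A\ge\tfrac12b(x+\varepsilon_1)+\tfrac12a(y+\varepsilon_2)-xy\ge abr.$$

*Lower estimate.* Consider a finite model with $\mathrm{AUROC}=1-r$ and $D=O(r)$. Put $x=\mathbb P(S<p_-,Y=1)$ and $y=\mathbb P(S\ge p_+,Y=0)$. Let $\varepsilon_1$ and $\varepsilon_2$ be the contributions of the ranges $S<p_-$ and $S\ge p_+$ to the ECE, truncated at $x$ and $y$ respectively.

A misordered or tied pair that does not lie within one of these two ranges consists of a positive below $p_+$ and a negative at or above $p_-$. Each of these two sets has mass $O(D)$. Applying Lemma 3 to the two ranges therefore gives
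$$abr\le\tfrac12b(x+\varepsilon_1)+\tfrac12a(y+\varepsilon_2)+O(r^2).$$
The nonnegative vector
$$w'=\Big(\frac{x-\varepsilon_1}{2a},\ \frac{\varepsilon_1}a,\ \frac{y-\varepsilon_2}{2b},\ \frac{\varepsilon_2}b\Big)$$
thus satisfies $\sum w'_j\ge r-O(r^2)$, $\sum w'_j\lambda_j\le\mathrm{ECE}$ and $\sum w'_jd_j=u(0)x+v(1)y\le D$. Add $O(r^2)$ to $w'_1$ or $w'_3$, and scale down so that the sum is $r$. This shows that $r\,g(\mathrm{ECE}/r)\le D+O(r^2)$.

Apply this to the models in Theorem 3, whose deficits are $O(r)$ by the upper estimate. Since $g$ is continuous and nonincreasing, $V(r,\lambda r)\ge g(\lambda)r-O(r^2)$.

*One block is not enough.* Let $a=\frac15$ and $\lambda=\frac12$, and let $\omega$ be the point mass at $\frac17$. Then $\alpha=\frac15$ and $\beta=\frac2{15}$. The choice $w_2=w_4=\frac12$ gives $g(\lambda)\le\frac16$.

The models that realize a single block have $y=0$ or $x=0$. For them, the lower estimate holds with $w_3=w_4=0$ or with $w_1=w_2=0$ imposed in the definition of $g$. The corresponding minima are $\frac15$ and $\frac{11}{60}$, and both exceed $\frac16$. For small $r$ the one-block minimum is therefore strictly larger than $V(r,r/2)$. It stays larger under a small increase of the ECE budget, so the models of Theorem 3 violate the one-block bound. ∎
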